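# Secretary Problem with Predictions and Ordering: Scheduling One, Two, or All Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

Yiming (2026) studies the secretary problem with predicted values when the algorithm may schedule one candidate, and obtains an algorithm that is near-optimal under small errors and hires the best candidate with probability 1/8. We determine how far such guarantees extend to the rank of the hire. We assume that unscheduled candidates arrive at uniform times not known in advance, and that the competitive ratio must tend to 1 as the prediction error tends to 0.

With one scheduled candidate, hiring the best with probability $F$ forces a worst-case expected rank of $\Omega(F\log n)$. With two, we obtain constant expected rank, probability 0.18 of hiring the best, and competitive ratio $1-O(\epsilon)$ at error $\epsilon$.

More generally, we characterize the nondecreasing rank losses $q\ge1$ whose expectation can be bounded independently of $n$ while the best is hired with constant probability. With one scheduled candidate the condition is $\sum q(k)/k^2<\infty$. With two, or any larger fixed number, it is polynomial growth. With all candidates scheduled it is $\sum \ln q(k)/k^2<\infty$.

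## 1 INTRODUCTION

In the secretary problem, $n$ candidates arrive in random order, and each must be hired or rejected on the spot. Two classical guarantees hold for every $n$: one can hire the best with probability $1/e$ (Dynkin, 1963), and one can keep the expected rank of the hire below 3.87 (Chow et al., 1964).

When each candidate comes with a predicted value, the following properties are commonly sought.

- **Consistency:** the competitive ratio tends to 1 as the prediction error $\epsilon$ tends to 0. The algorithm is *smooth* if the ratio is $1-O(\epsilon)$.
- **Robustness:** the competitive ratio is at least a positive constant on every input.
- **Fairness:** the best candidate is hired with at least a positive constant probability on every input. This implies robustness.

Yiming (2026) lets the algorithm choose when the top-predicted candidate arrives. This gives robustness 0.229 and, with a second algorithm, fairness 1/8. Section 4.1 of that paper asks why only one candidate should be placed, and argues that placing more would not help its first algorithm.

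Fairness says nothing about the rank of the hire when the best is missed. We show that this rank depends sharply on the number $s$ of scheduled candidates. Let $R$ be the rank of the hire, and let $q:\mathbb N\to[1,\infty)$ be nondecreasing. An algorithm *attains* $q$ if $\mathbb E\,q(R)$ is bounded over all inputs of all sizes.

**Table 1.** Necessary and sufficient conditions for attaining $q$. Unscheduled candidates arrive at uniform times that are not known in advance.

| Scheduled candidates | Consistent and robust | Consistent and fair |
|---|---|---|
| none | $\sum q(k)/k^2<\infty$ | $\sum q(k)/k^2<\infty$ |
| one | $q$ polynomially bounded | $\sum q(k)/k^2<\infty$ |
| any fixed $s\ge2$ | $q$ polynomially bounded | $q$ polynomially bounded |
| all | $\sum \ln q(k)/k^2<\infty$ | $\sum \ln q(k)/k^2<\infty$ |

Our main contributions are the two lower bounds behind this table and the algorithms that match them.

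1. **One scheduled candidate is not enough.** In Yiming's model, the optimal expected rank of a consistent and fair algorithm is $\Theta(\log n)$. Scheduling a second candidate makes it $O(1)$, with smoothness and fairness 0.18.
2. **No fixed number is as good as all.** With any fixed $s$, a consistent algorithm attains only polynomially bounded losses. With all candidates scheduled, it can attain losses such as $\exp(k^{0.99})$.

## 2 RELATED WORKS

### 2.1 Secretary problem with rank-dependent loss

Chow et al. (1964) minimized the expected rank, and Mucci (1973) showed that polynomial losses are attainable. Their rules accept larger relative ranks as time passes, and ours do too. Gianini and Samuels (1976) showed that rules based on relative ranks have infinite limiting loss when $\sum\ln q(k)/k^2=\infty$. The necessity in the last row of Table 1 follows from their result, and we do not claim it as new. Gnedin (2007) treats i.i.d. values from a known distribution. None of these works has a consistency constraint.

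### 2.2 Secretary problem with predictions

Fujii and Yoshida (2024) introduced per-candidate predictions and obtained smoothness with robustness 0.215. Chen and Tang (2026) found the optimal robustness in random order, about 0.306. They attain it as a smooth guarantee on the expected value. They also attain it as a probability of hiring the best, when consistency is required only at $\epsilon=0$. We do not improve that constant. These works observe that a consistent algorithm must wait for the top-predicted candidate until it sees an error, and our lower bound for $s=0$ rests on this observation.

Balkanski et al. (2024) combined smoothness with fairness 1/16. Their *pegging* technique rejects a good candidate only when a substitute is still to come. Our algorithms build on this idea, and our fairness proof uses a version of their case distinction.

### 2.3 Secretary problem with predictions and order

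Yiming (2026) raises the fairness of pegging to 1/8 by placing the top-predicted candidate early or late according to a fair coin. We keep this coin. Karisani et al. (2026) obtain robustness 0.262 by fixing that candidate's time, and conjecture that controlling other candidates cannot significantly improve their bounds. Their conjecture concerns the competitive ratio. We answer the corresponding question for ranks.

## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Candidates and Values.** There are $n\ge2$ candidates with values $v_i>0$ and known predictions $\hat v_1\ge\dots\ge\hat v_n>0$. Write $u_i=\ln v_i$ and $\hat u_i=\ln\hat v_i$. Let $i^*$ be a best candidate, with value $v^*$ and log-value $u^*$. The *rank* of a candidate is one plus the number of strictly better candidates. Its *relative rank* counts only those that have already arrived. A candidate that has not arrived is *pending*.

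**Error Model.** Let $\epsilon_i=|u_i-\hat u_i|$ and $\epsilon=\max_i\epsilon_i$. Near zero, $\epsilon$ is within a constant factor of the usual error $\max_i|\hat v_i/v_i-1|$. The two therefore give the same notions of consistency and smoothness.

**Arrival Process.** After seeing the predictions, an algorithm with budget $s$ chooses at most $s$ candidates, their arrival times in $[0,1]$, and their order in case of equal times. These choices may be random. Every other candidate has an independent uniform time $t_i$. On each arrival the algorithm learns the candidate's identity, time and value. It must hire someone, which is no restriction, since hiring the last arrival is better than hiring nobody.

The algorithms of Yiming (2026) have budget 1, as their decisions never use the future arrival times of other candidates. An algorithm that uses all future times counts as scheduling all candidates.

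**Objective.** An algorithm is *consistent* if for each $n$ there is a function $\delta_n(x)$, tending to 0 as $x\to0$, such that $\mathbb E\,v_{\rm hire}\ge(1-\delta_n(x))v^*$ on every input with $\epsilon\le x$. This is the notion in Yiming (2026), and it is stronger than optimality at $\epsilon=0$ alone. It implies

$$\Pr[u_{\rm hire}\le u^*-g]\le\frac{\delta_n(x)}{1-e^{-g}}\qquad(g>0,\ \epsilon\le x).\tag{1}$$

The algorithm is *smooth* if one can take $\delta_n(x)=Cx$. It is *robust* if always $\mathbb E\,v_{\rm hire}\ge cv^*$, and *$F$-fair* if always $\Pr[R=1]\ge F$. Here $C,c,F>0$ are independent of $n$.

## 4 ALGORITHM MOTIVATION

**The Shortlist.** While the observed errors are small, consistency restricts us to candidates with high predictions. Let $\epsilon(t)$ be the largest error among the arrivals up to and including time $t$, or 0 if there are none. Define

$$Q_t=\{1,\dots,h\},\qquad h=\min\{i:\hat u_i-\hat u_{i+1}>2\epsilon(t)\}.$$

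If there is no such $i$, or if $\epsilon(t)\ge1$, let $Q_t$ contain everyone. This *shortlist* always contains candidate 1, and it only grows. It ends at a gap that the observed errors cannot bridge, so it agrees with the observed ranking.

**Reserves.** When we reject a shortlisted candidate, we rely on a pending one. That reserve may be worthless, and we find out only when it arrives. If it arrives at time $1-1/k$, the best remaining candidate typically has rank of order $k$.

### 4.1 Why Place a Second Candidate?

Suppose candidate 1 turns out slightly worse than candidate 2 is predicted to be. Fairness requires us sometimes to wait for candidate 2. The observed error is tiny, so consistency does not let us give up waiting. If candidate 2 is unscheduled, the wait lasts until time $1-1/k$ with probability of order $1/k$. Scheduling candidate 2 removes this risk.

A scheduled reserve can fail in the same way, by turning out slightly worse than many candidates with lower predictions. An adversary can use up any fixed number of scheduled reserves like this. After that, we must rely on a bounded number of unscheduled ones, which are all late with polynomially small probability.

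## 5 ALGORITHM

Fix $\beta=0.98$ and $\alpha=\beta/e>0.36$. We use three schedules:

- *Late:* $t_1=\beta$.
- *Early:* $t_1=\alpha$.
- *Backup:* $t_1=\alpha$ and $t_2=\beta$.

Starting from $w_0=\beta$, we use consecutive windows $W_i=(w_{i-1},w_i]$ of lengths $\Delta_i$, with integer thresholds $m_1<m_2<\cdots$. The algorithm breaks ties in value by label. Its analysis uses the resulting ranks, which can only be larger.

**Algorithm 1: SHORTLIST.** When candidate $x$ arrives at time $t$, update $Q_t$. Reject $x$ if $x\notin Q_t$. Otherwise, let $r$ be its relative rank, and hire $x$ if any of these rules applies.

1. *Record rule:* $\alpha<t\le\beta$ and $r=1$.
2. *Window rule:* $t\in W_i$ and $r\le m_i+2$.
3. *Last rule:* no shortlisted candidate is pending.
4. *Reserve rule:* $t\ge\beta$ and the reserve test fails.

We call a hire by rule 3 or 4 *forced*. There are two reserve tests.

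The **count test** with parameter $d$ passes if at least $d$ shortlisted candidates are pending. With this test we set

$$\Delta_i=(1-\beta)2^{-i},\qquad m_i=100d\cdot2^i.$$

Then $1-w_i=\Delta_i$ and $m_i\Delta_{i+1}=d$.

The **calendar test** passes if a pending shortlisted candidate is scheduled in $W_{\lambda}$, where $\lambda=\min\{i\ge1:r\le m_i+2\}$ is the *level* of $x$. With this test we set $m_i=2^i$, and the window lengths depend on $q$.

| Variant | Schedule | Test |
|---|---|---|
| $\mathrm{SL}_0$ | none | count, $d=1$ |
| $\mathrm{SL}_1$ | Late or Early, by a fair coin | count, $d=1$ |
| $\mathrm{SL}'_1(d)$ | Late | count |
| $\mathrm{SL}_2(d)$ | Late or Backup, by a fair coin | count |
| $\mathrm{SL}_{\rm all}$ | as $\mathrm{SL}_2$, with all other times drawn independently and uniformly in advance | calendar |

The variant $\mathrm{SL}'_1(d)$ disables the record rule with probability 1/2. For $n<m_1+d+5$ it runs $\mathrm{SL}_1$ instead.

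Every variant hires a shortlisted candidate, because rule 3 applies to the last candidate who is shortlisted on arrival.

## 6 ANALYSIS OF THE RANK OF THE HIRE

**Theorem 1.** *In the model of Section 3, each entry of Table 1 is necessary and sufficient for a nondecreasing $q:\mathbb N\to[1,\infty)$ to be attained by an algorithm with the stated budget and properties.*

We derive it from three statements, all in the same model.

**Theorem 2.** *Let $n\ge4$. For every consistent $F$-fair algorithm with budget 1, there is a distribution over inputs on which*

$$\Pr[R>k]\ge\frac{F}{7(k+1)}\qquad\text{for all }1\le k\le n/2-1.$$

*In particular, some input has $\mathbb E R\ge(F/7)\ln(n/2)$. For budget 0, both bounds hold with 1 in place of $F$ and without assuming fairness.*

**Theorem 3.** *If a consistent algorithm with a fixed budget $s$ attains $q$, then $q$ is polynomially bounded.*

**Theorem 4.** *The following hold uniformly over $n$ and all inputs.*

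*(a) $\mathrm{SL}_0$ and $\mathrm{SL}_1$ have $\Pr[R>k]=O(1/k)$.*

*(b) For an integer $p\ge1$ and $d=4p+2$, both $\mathrm{SL}'_1(d)$ and $\mathrm{SL}_2(d)$ have $\Pr[R>k]=O_p(k^{-p})$.*

*(c) If $\sum\ln q(k)/k^2<\infty$, then $\mathrm{SL}_{\rm all}$ attains $q$ for suitable windows.*

*(d) Every variant has $\mathbb E\,v_{\rm hire}\ge(1-4\epsilon\,\mathbb ER)\,v^*$.*

*(e) $\mathrm{SL}_1$, $\mathrm{SL}_2(d)$ and $\mathrm{SL}_{\rm all}$ are 0.18-fair, $\mathrm{SL}_0$ is 0.007-fair, and $\mathrm{SL}'_1(4p+2)$ is robust for $p\ge2$.*

By (d), all variants are consistent. Those in (a) have ratio $1-O(\epsilon\log n)$, and we do not claim that they are smooth. Those in (b) are smooth for $p\ge2$. The one in (c) is smooth when run for the loss $\max\{q(k),k\}$. In particular, $\mathrm{SL}_2(10)$ is smooth and 0.18-fair, and has constant expected rank.

*Proof of Theorem 1.* We have

$$\mathbb E\,q(R)=q(1)+\sum_{k\ge1}(q(k+1)-q(k))\Pr[R>k],$$

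$$\sum_{k\ge1}\frac{q(k+1)-q(k)}{k+1}=\sum_{j\ge2}\frac{q(j)-q(1)}{j(j+1)}.$$

With these identities, Theorem 4 gives sufficiency in every entry, and Theorems 2 and 3 give necessity in the first three rows.

For the last row, suppose $\sum\ln q(k)/k^2=\infty$. Let $\nu(n)$ be the least expected loss of a rule that sees only relative ranks in uniformly random order. Then $\nu(n)\to\infty$ (Gianini and Samuels, 1976, Section 5; Gianini, 1977).

The Ramsey argument of Moran et al. (1985) transfers this to our model. Make all predictions equal, and assign $n$ distinct values by a uniformly random bijection. The values then appear in uniformly random order, independently of the schedule. Averaging over times and coins, the algorithm is described by its conditional probability of hiring after each sequence of values. For any $\gamma>0$, Ramsey's theorem gives an infinite set of integers on which these probabilities are determined, up to $\gamma$, by the relative order of the sequence. On such values the loss is at least $\nu(n)-n\gamma q(n)$. Let $\gamma\to0$. □

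### 6.1 One Scheduled Candidate

*Proof of Theorem 2.* Let $0<\xi\le\eta\le1/2$. Use the predictions $\hat u_1=\eta$, $\hat u_2=0$, and $\hat u_i=-1$ for $i\ge3$. Call the candidates $i\ge3$ *low*. Give them distinct log-values in $[-1,-1+\xi]$, permuted uniformly at random. Five inputs differ only in $(u_1,u_2)$:

$$I_0:(\eta,0),\quad I_1:(-\eta,0),\quad J_1:(-2,0),\quad J_2:(-2,-2),\quad J_3:(-\eta,-2).$$

We run all five with the same permutation, coins and arrival times.

Put $\gamma=F/(42n)$. By (1), we can choose $\eta$ so small that, for every $\xi\le\eta$, a low candidate is hired on $I_1$ with probability at most $\gamma$. We then choose $\xi$ so small that, on $I_0$, a candidate other than 1 is hired with probability at most $\gamma$.

Let $\rho$ be the probability that candidate 1 is unscheduled, and let $L$ be the set of the $k$ best low candidates.

*Case 1: candidate 1 is unscheduled.* The set $L$ is independent of the schedule, so it has no scheduled member with probability at least $1-k/(n-2)\ge1/2$. Given this, candidate 1 arrives after all of $L$ with probability $1/(k+1)$.

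On this event, consider $J_1$ if candidate 2 precedes candidate 1, and $J_2$ otherwise. The run agrees with the run on $I_0$ until candidate 1 arrives. Candidate 1 and all later arrivals are worse than every member of $L$. Hence

$$\Pr_{J_1}[R>k]+\Pr_{J_2}[R>k]\ge\frac{\rho}{2(k+1)}-\gamma.\tag{2}$$

*Case 2: candidate 1 is scheduled.* On $I_1$, candidate 2 is the unique best, so it is hired with probability at least $F$. It is hired before candidate 1 arrives with probability at most $\gamma$, by comparison with $I_0$.

Let $\Omega$ be the event that candidate 1 is scheduled, precedes candidate 2, and is reached and rejected on $I_1$. Then $\Pr[\Omega]\ge F-\rho-\gamma$. Given the permutation and the history up to that rejection, the pending candidates have i.i.d. arrival times. So candidate 2 follows all of $L$ with conditional probability at least $1/(k+1)$.

The runs on $I_1$ and $J_3$ agree until candidate 2 arrives. On the event just described, the hire on $J_3$ therefore has rank above $k$, unless a low candidate is hired on $I_1$. Thus

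$$\Pr_{J_3}[R>k]\ge\frac{\max\{F-\rho,0\}}{k+1}-2\gamma.\tag{3}$$

The right sides of (2) and (3) sum to at least $F/(2(k+1))-3\gamma$. A uniform choice among $J_1,J_2,J_3$ gives

$$\Pr[R>k]\ge\frac F{6(k+1)}-\gamma\ge\frac F{7(k+1)}.$$

Summing over $k$ gives the bound on $\mathbb ER$. For budget 0 we have $\rho=1$, and (2) suffices with $F$ replaced by 1. □

All values in this proof lie in $[e^{-2},e]$. The bound therefore also holds under the additive smoothness of Balkanski et al. (2024), which is the setting of Yiming's fair algorithm.

### 6.2 Any Fixed Number of Scheduled Candidates

It is convenient to assign values as candidates arrive. The next lemma bounds the cost of doing so.

**Lemma 1.** *Suppose an adversary assigns each value on arrival, as a function of the identities and times of the arrivals so far. Suppose that on an event $G$ the resulting input belongs to a fixed finite family $\mathcal F$. If a property of the input and the hire has probability at most $\gamma$ on each fixed input in $\mathcal F$, then against the adversary it holds together with $G$ with probability at most $|\mathcal F|\gamma$.*

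*Proof.* For fixed coins and times, the run against the adversary equals the run on the input it produces. Take a union bound over $\mathcal F$. □

*Proof of Theorem 3.* Suppose that $\mathbb E\,q(R)\le M$ on all inputs, but $q$ is not polynomially bounded. We show that the algorithm rejects $s+1$ scheduled candidates with positive probability, which is impossible.

**Tiers.** The candidates form tiers $T_1,\dots,T_{s+2}$ of sizes $N_1,\dots,N_{s+2}$. Write $K_j=T_1\cup\dots\cup T_j$ and $L_j=|K_j|$. Start with $N_1=1$ and $c_0=1$. For $j=1,\dots,s+1$, choose $N=N_{j+1}\ge2N_j+s$ such that

$$\frac{2(j+1)^{L_j}(N+1)^sM}{q(N-s)}\le\frac{c_j}2,\qquad\text{where }c_j=\tfrac12c_{j-1}4^{-N_j}N^{-L_j}.\tag{4}$$

This is possible because $q(k)/k^{L_j+s}$ is unbounded. These choices fix $n$.

Give tier $j$ the log-prediction $-\eta_j$. Set $\eta_{s+2}=1/2$. For $j=s+1,\dots,1$, use consistency to choose $0<\eta_j\le\eta_{j+1}/2$ such that

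$$(s+2)^n\,\frac{\delta_n(2\eta_j)}{1-e^{-\eta_{j+1}/2}}\le\frac{c_j}2.\tag{5}$$

**Adversaries.** Let $x_0$ denote the start of the process. The *checkpoint* $x_j$ is the first member of $K_j$ to arrive after $x_{j-1}$, if there is one.

For $0\le j\le s+1$, define the adversary $\mathcal A_j$ as follows. At an arrival, let $i$ be the number of checkpoints among $x_1,\dots,x_j$ that have arrived, counting the present arrival. If $i\ge1$ and the arriving candidate belongs to $K_i$, it receives log-value $-2\eta_{i+1}$. Otherwise it receives its prediction.

Thus $\mathcal A_j$ alters only members of $K_j$, creates errors of at most $2\eta_{j+1}$, and produces at most $(j+1)^{L_j}$ inputs. The adversary $\mathcal A_0$ alters nothing. The adversaries $\mathcal A_{j-1}$ and $\mathcal A_j$ agree before $x_j$.

**Induction.** Let $E_j$ be the event that all of the following hold against $\mathcal A_j$:

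- $x_1,\dots,x_j$ exist and are scheduled;
- $x_j$ arrives by time $1-1/N_{j+1}$;
- nobody is hired up to and including $x_j$.

Let $E_0$ be the sure event. We prove $\Pr[E_j]\ge c_j$ for all $j\le s+1$, which gives the contradiction.

Assume the bound for $j-1$, and write $N=N_{j+1}$. Let $G$ be the event that $E_{j-1}$ holds and that, among the unscheduled candidates pending after $x_{j-1}$, those in $K_j$ arrive after time $1-1/N$ and those in $T_{j+1}$ arrive before it.

On $E_{j-1}$, at least $1/N_j$ time remains after $x_{j-1}$. Given the coins and the history, the pending unscheduled candidates are independent and uniform on the remaining interval. Each arrives after $1-1/N$ with probability between $1/N$ and $N_j/N\le1/2$. Hence

$$\Pr[G]\ge c_{j-1}N^{-L_j}(1-N_j/N)^N\ge2c_j.$$

On $G$, a checkpoint $x_j$ that arrives by time $1-1/N$ must be scheduled. So if $G$ holds and $E_j$ fails, one of three things happens against $\mathcal A_j$.

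*Case 1: someone is hired while $x_j$ has not yet appeared.* The same hire is made against $\mathcal A_{j-1}$, and it lies outside $K_j$. Under $\mathcal A_{j-1}$, the error is at most $2\eta_j$, tier $j$ has log-value $-\eta_j$, and the hire has log-value at most $-\eta_{j+1}$. By (1), (5) and Lemma 1, this case has probability at most $c_j/2$.

*Case 2: $x_j$ is hired.* Its log-value is $-2\eta_{j+1}$, so all $N$ members of $T_{j+1}$ are better. By Markov's inequality and Lemma 1, this case has probability at most $(j+1)^{L_j}M/q(N)$.

*Case 3: by time $1-1/N$, nobody is hired and $x_j$ has not appeared.* Consider the adversary that follows $\mathcal A_{j-1}$ up to that time. Afterwards it gives log-value $-1$ to members of $K_{j+1}$, and gives everyone else their prediction. Against this adversary too, nobody is hired by time $1-1/N$.

On $G$, at most $s$ members of $T_{j+1}$ arrive after that time. So at least $N-s$ members of $T_{j+1}$ are better than the eventual hire. The input is determined by these at most $s$ late members and by one of at most $j+1$ values for each member of $K_j$. By Markov's inequality and Lemma 1, this case has probability at most $(j+1)^{L_j}(N+1)^sM/q(N-s)$.

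By (4), Cases 2 and 3 together have probability at most $c_j/2$. Therefore $\Pr[E_j]\ge2c_j-c_j=c_j$. □

### 6.3 Guarantees of the Algorithm

**Lemma 2.** *(i) If $i$ and $j$ have arrived by time $t$, $j\in Q_t$, and $u_i\ge u_j$, then $i\in Q_t$.*

*(ii) If $\epsilon<1$, then $v_{\rm hire}\ge e^{-4\epsilon R}v^*$.*

*Proof.* (i) Otherwise $\hat u_j-\hat u_i>2\epsilon(t)$, which implies $u_j>u_i$.

(ii) Let $x$ be the hire. Every candidate with log-prediction above $\hat u_x+2\epsilon$ is better than $x$. Hence $h=\min\{R,x\}$ satisfies $\hat u_h\le\hat u_x+2\epsilon$. As $x$ is shortlisted, consecutive gaps among $\hat u_1,\dots,\hat u_x$ are at most $2\epsilon$. So $\hat u_1-\hat u_x\le2\epsilon R$, and $u^*-u_x\le2\epsilon(R+1)\le4\epsilon R$. □

Part (ii) proves Theorem 4(d), which is trivial for $\epsilon\ge1$.

Let $O_m$ be the set of the $m$ best candidates among $3,\dots,n$. In every variant, its members have independent uniform times, and each has rank at most $m+2$. If some candidate has rank above $m+2$, then $O_m$ exists and all its members are better than that candidate. We use three consequences.

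**(F1)** Except with probability $e^{-\alpha m/8}$, every candidate of rank above $m+2$ that arrives at time $\alpha$ or later has relative rank above $\alpha m/2$. This is the Chernoff bound for the number of members of $O_m$ arriving before $\alpha$.

**(F2)** Suppose a candidate of rank above $m_i+2$ has arrived and is shortlisted by time $w_i$. Then no member of $O_{m_i}$ is rejected in $W_{i+1}$. This follows from Lemma 2(i) and the window rule.

**(F3)** Let $U,D\subseteq\{3,\dots,n\}$, with every label in $U$ smaller than every label in $D$. Suppose a forced hire is worse than all of $D$, and some member of $D$ precedes candidate 1. Then all of $U$ is shortlisted at the time of the hire.

To see (F3), note that no hire is forced before candidate 1 arrives. So Lemma 2(i) puts a member of $D$ on the shortlist, which is an initial segment of the labels. The probability that no member of $D$ precedes candidate 1 is $1/(|D|+1)$ for $\mathrm{SL}_0$, and at most $e^{-\alpha|D|}$ for the other variants.

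*Proof of Theorem 4(a).* It suffices to treat $k=3m+2$ with $m$ large. Let $z$ be a candidate of maximum error. From time $t_z$ on, the shortlist equals a fixed set $Q$. If no member of $Q$ has rank above $k$, then $R\le k$. Otherwise Lemma 2(i), applied at time 1, gives $O_{3m}\subseteq Q$.

Let $I$ be the largest index with $m_I+2\le m/2$, so that $2^I=\Theta(m)$. By (F1) applied to $O_{3m}$, the probability that rule 1 or 2 hires a candidate of rank above $k$ by time $w_I$ is $e^{-\Omega(m)}$.

Split $O_{3m}\setminus(O_m\cup\{z\})$ by label into sets $U$ and $D$ as in (F3), each of size at least $m-1$. Let $j$ be the largest $i\in\{1,\dots,I\}$ such that a member of $U$ arrives after $w_i$, or 0 if there is none. By (F3), except with probability $O(1/m)$, a forced hire of rank above $k$ happens only after all of $U$ has arrived. Outside these exceptional events, $R>k$ implies that $j=0$ or that nobody is hired by $w_j$.

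For $0\le i\le I$, let $Z_i$ be the following event: for each $1\le h\le i$ with $t_z\le w_{h-1}$, no member of $O_{m_h}\setminus\{z\}$ arrives in $W_h$. If nobody is hired by $w_i$, then $Z_i$ holds, and $Z_0$ always holds.

A uniform arrival avoids a set of length $y$ with probability at most $e^{-y}$, and $(m_h-1)\Delta_h\ge1$. Conditioning on the window containing $t_z$, with $h=0$ standing for $[0,\beta]$, we get

$$\Pr[Z_i]\le2^{-i}+\sum_{h=0}^i2^{-h}e^{-(i-h)}\le5\cdot2^{-i}.$$

The event $Z_i$ is independent of $j$, since they depend on the times of disjoint sets of candidates. For $i<I$ we have $\Pr[j=i]\le e^{-(m-1)\Delta_{i+1}}$. Therefore

$$\Pr[R>k]\le O(1/m)+5\cdot2^{-I}+5\sum_{i\ge0}2^{-i}e^{-(m-1)2^{-i}/100}=O(1/m).\qquad\square$$

In the remaining variants, a shortlisted candidate arrives at time $\beta$ whenever the algorithm gets that far. Under Late this is candidate 1. Under Backup it is candidate 2, because otherwise rule 3 would have hired candidate 1. The small values of $n$ for which $\mathrm{SL}'_1(d)$ runs $\mathrm{SL}_1$ can be ignored, as $R=O_p(1)$ there.

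*Proof of Theorem 4(b).* As long as nobody has been hired by a time $t\ge\beta$, at least $d$ shortlisted candidates are pending, and all of them are unscheduled. This holds at $\beta$ by the reserve rule. The number can fall only when a shortlisted candidate arrives, and then the rule is checked again.

Let $B_i$ be the event that nobody is hired by $w_{i-1}$ and no member of $Q_{w_{i-1}}$ arrives in $W_i$. The window $W_i$ is the first half of the remaining time. So $B_i$ has probability at most $2^{-d}$ given any history up to $w_{i-1}$.

Let $A_i$ be the event that $O_{m_i}$ exists and none of its members arrives in $W_{i+1}$. The windows are disjoint and $m_i\Delta_{i+1}=d$. So any $h$ specified events $A_i$ hold together with probability at most $e^{-dh}$.

Suppose nobody is hired by $w_{I+1}$, and let $i\le I$. If $B_i$ fails, a shortlisted candidate was rejected in $W_i$. Its rank exceeds $m_i+2$, so $A_i$ holds by (F2). Hence at least $I/2$ of the events $A_i$ hold, or at least $I/2$ of the events $B_i$ do. A union bound gives

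$$\Pr[\text{no hire by }w_{I+1}]\le2^I\big(e^{-dI/2}+2^{-dI/2}\big)\le2\cdot2^{-2pI}.$$

Now let $k=2m+2<n$ with $m$ large, and take $I=\lceil\frac12\log_2m\rceil$. The last bound is at most $2m^{-p}$. It remains to consider hires of rank above $k$ made by time $w_{I+1}$.

Since $m_{I+1}=O_p(\sqrt m)$, (F1) shows that rules 1 and 2 make such a hire with probability $e^{-\Omega(m)}$. For forced hires, split $O_{2m}$ by label into halves $U$ and $D$. By (F3), except with probability $e^{-\alpha m}$, such a hire requires that fewer than $d$ members of $U$ arrive after $w_{I+1}$. Their number is binomial with mean $\Theta(\sqrt m)$, so this has probability $e^{-\Omega(\sqrt m)}$. □

*Proof of Theorem 4(c).* By monotonicity, the hypothesis is equivalent to $\sum_i2^{-i}\ln q(2^i)<\infty$. Set

$$\Delta_i=2^{2-i}\big(\ln q(2^{i+5})+i\big)\quad\text{for }i\ge i_0,$$

and $\Delta_i=0$ for $i<i_0$. Choose $i_0$ so large that $\sum_i\Delta_i\le1-\beta$.

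We claim that if nobody is hired by $w_I$, then some shortlisted arrival in $[\beta,w_I]$ has level above $I$. There is a shortlisted arrival at $\beta$, so we may let $\lambda$ be the largest level among these arrivals. Suppose $\lambda\le I$. The calendar test passed at level $\lambda$, so a shortlisted candidate arrives in $W_\lambda$. It is rejected, so its level exceeds $\lambda$, a contradiction.

Let $\Lambda$ be the level of the hire. Fix $\ell\ge3$ and put $m=2^{\ell-2}$. If $\Lambda=\ell$, the hire has rank above $2m+2$, and there are two possibilities.

- Nobody is hired by $w_{\ell-1}$. By the claim with $I=\ell-2$ and by (F2), no member of $O_m$ arrives in $W_{\ell-1}$.
- The hire is made by $w_{\ell-1}$, so it is forced. Split $O_{2m}$ by label into halves $U$ and $D$. By (F3), either no member of $D$ precedes candidate 1, or no member of $U$ is scheduled in $W_\ell$.

For $\ell>i_0$, this gives

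$$\Pr[\Lambda=\ell]\le e^{-\alpha m}+e^{-m\Delta_{\ell-1}}+e^{-m\Delta_\ell}\le e^{-\alpha2^{\ell-2}}+\frac{2e^{-\ell}}{q(2^{\ell+4})}.$$

Finally we pass from levels to ranks. Suppose $2^j+2<R\le2^{j+1}+2$ with $j\ge6$. No hire is made before $\alpha$. So, outside the exceptional event of (F1) for $O_{2^j}$, the relative rank of the hire exceeds $\alpha2^{j-1}>2^{j-3}+2$. Then $\Lambda\ge j-2$, and hence $R\le2^{\Lambda+4}$. Therefore

$$\mathbb E\,q(R)\le q(66)+\sum_{j\ge6}q(2^{j+2})e^{-\alpha2^j/8}+\sum_{\ell\ge4}q(2^{\ell+4})\Pr[\Lambda=\ell].$$

Since $\ln q(2^j)=o(2^j)$, both sums are bounded independently of the input. □

## 7 FAIRNESS AND ROBUSTNESS

The two lemmas below prove Theorem 4(e).

**Lemma 3.** *$\mathrm{SL}_1$, $\mathrm{SL}_2(d)$ and $\mathrm{SL}_{\rm all}$ are $\alpha/2$-fair, and $\mathrm{SL}_0$ is $\alpha(1-\beta)$-fair.*

*Proof.* Since $u_{i^*}\ge u_1$, we have $\hat u_1-\hat u_{i^*}\le2\max\{\epsilon_1,\epsilon_{i^*}\}$. So $i^*$ is shortlisted once the one of these two candidates with the larger error has arrived.

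*Case 1: $i^*=1$ or $\epsilon_{i^*}\ge\epsilon_1$.* Condition on Late. Then $i^*$ is shortlisted on arrival. No hire is forced before $\beta$, because candidate 1 is pending.

*Case 2: $i^*\ne1$ and $\epsilon_{i^*}<\epsilon_1$.* Condition on Early or Backup. Then $i^*$ is shortlisted from time $\alpha$. So no hire is forced before $\beta$ while $i^*$ is pending.

In both cases, suppose $i^*$ arrives at time $t\in(\alpha,\beta]$. It is hired if the best unscheduled candidate arriving before $t$, if there is one, arrives before $\alpha$. This has probability at least $\alpha/t$. If $i^*$ is scheduled, then $t=\beta$ and the probability is at least $\alpha$. Otherwise it is at least

$$\int_\alpha^\beta\frac\alpha t\,dt=\alpha.$$

The schedule we conditioned on has probability 1/2.

For $\mathrm{SL}_0$, the integral applies directly if $i^*=1$. If $i^*\ne1$, condition on $t_1>\beta$ in Case 1 and on $t_1\le\alpha$ in Case 2. Each event has probability at least $1-\beta$. □

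**Lemma 4.** *For $d=4p+2$ with $p\ge2$, the variant $\mathrm{SL}'_1(d)$ is robust.*

*Proof.* For $n<m_1+d+5$, Lemma 3 applies, so let $n$ be larger. If $\epsilon<1$, Lemma 2(ii) and Jensen's inequality give a ratio of at least $e^{-4\mathbb ER}$. This is bounded below by Theorem 4(b).

Suppose $\epsilon\ge1$. In Case 1 of Lemma 3, the record rule is enabled with probability 1/2, so $i^*$ is hired with probability at least $\alpha/2$.

In Case 2, a candidate $z$ of maximum error differs from $i^*$. Consider the event that all of the following hold:

- the record rule is disabled;
- $z$ and the candidates of ranks $2,\dots,m_1+3$ arrive by time $\beta$;
- $i^*$ arrives in $W_1$;
- $d$ further fixed unscheduled candidates arrive after $w_1$.

This event has probability at least $\frac12\beta^{m_1+3}\Delta_1^{d+1}$. On it, nobody is hired before $\beta$, everyone is shortlisted from $\beta$ on, and no hire is forced by time $w_1$. The only candidate that satisfies the window rule in $W_1$ is $i^*$, so it is hired. □
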